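# The Critical Bandwidth for Randomized Adaptive Stabilization of Controllable Discrete-Time Plants with an Unknown Time-Varying State Matrix Is π/n

Claude

*Autonomous unpublished manuscript*

**Abstract**: We consider discrete-time plants $x_{t+1}=A(t)x_t+Bu_t+d_t$ with a measured $n$-dimensional state, a known constant matrix $B$ and an unknown matrix $A(t)$. The plant is uniformly controllable, and $A(t)$ is bounded and has bandwidth $\sigma$. Its amplitude and rate of change may be arbitrarily large. We prove that feedback can stabilize all such classes of plants if and only if $\sigma<\pi/n$, whatever the number of inputs. Below this threshold, a resetting certainty-equivalence law with a small random probing signal makes any prescribed moment of the state decay at any prescribed exponential rate, with a finite disturbance gain. If $\sigma<\pi/(\nu n)$, where $\nu$ is the controllability horizon, the same law works without probing. At the threshold and above it, a random band-limited perturbation of $A$ of size $R$ makes the state grow at rate at least $R/(64n)$ under every controller. No excitation of the regressor is assumed. The constants of the stabilizing law come from a compactness argument and are not explicit.

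*Keywords*: time-varying parameters, adaptive control, band-limited functions, closed-loop identifiability, limits of feedback.

## 1. INTRODUCTION

The main reason to estimate time-varying parameters online is to control the plant to which they belong. Glushchenko and Lastochkin (2021), following Zhu and Pagilla (2006) and others, expand the parameters into a Taylor series and identify its coefficients with a periodically reset estimator. The appeal of such methods is that a parameter can move quickly and still be predictable from its smoothness. Their guarantees, however, assume that the regressor is exciting and remains so after the Taylor extension. In a closed loop the regressor is the state of the unknown plant, and neither property can be taken for granted. So a basic question remains: *which parameter variations can feedback overcome by exploiting smoothness?* The known results on the control of time-varying plants can be divided into three groups.

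The first group treats slow variations and infrequent jumps; see Middleton and Goodwin (1988), Miller (2017), Shahab and Miller (2019), and Yu et al. (2023). These results need no excitation. But the average parameter increment has to be below a bound that depends on the uncertainty set.

The second group admits fast variations. Tsakalis and Ioannou (1993) do so when the fast part has a known structure. Chen and Astolfi (2021) dominate the variations by sufficiently strong continuous-time feedback. Domination is not available in discrete time, where the input is chosen before the effect of the current parameter is seen.

The third group studies the limits of all controllers. Thresholds are known for independent random parameters (Athans et al. (1977), Ranade and Sahai (2019)) and for parameters driven by a finite Markov chain (Xue and Guo (2001)). These models do not describe smooth variations.

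The aim of this paper is to find the exact limit for smooth parameters in discrete time. We impose the derivative bounds of the Taylor approach at every order, $\|A^{(i)}\|\le M\sigma^i$, which means that $A$ has bandwidth $\sigma$. For state feedback with a known input matrix, and with randomized controllers allowed, the limit is $\sigma=\pi/n$. Every smaller bandwidth can be handled for any amplitude $M$, any positive controllability margin and any number of inputs. To our knowledge, no earlier result gives even a sufficient bandwidth for such plants that is independent of the amplitude.

The number $\pi/n$ is familiar from channel measurement. By the criterion of Kailath (1962), made rigorous by Kozek and Pfander (2006), it is the critical bandwidth for identifying a filter with $n$ time-varying taps from a designed input. Neither half of our result follows from that criterion. Below the threshold the regressor cannot be designed, since it is produced by the unknown plant, possibly from a single input. Above the threshold a failure of identification does not by itself rule out control, since a controller needs to predict $A(t)x_t$ only along its own trajectory, and only from time to time.

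Two arguments close these gaps. For sufficiency, we observe that the unidentified parameter directions are determined by the remote past, so a fresh input is generic with respect to them. If such directions existed, they would give a nonzero function of bandwidth at most $n\sigma$ that vanishes on a half-line of integers. For necessity, we follow a determinant in which the actual regressors replace ideal ones one at a time. The controller's own prediction errors keep this determinant large, and this forces the state to grow.

Section 2 states the problem. Section 3 gives the control law and the theorems, and Section 4 gives examples. The proofs are in the appendices.

*1.1 Preliminaries*

The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm. The sampling period is one.

**Definition 1.** *A real vector or matrix function $f$ on $\mathbb R$ belongs to $\mathcal B_\sigma(M)$, $\sigma>0$, if $\|f^{(i)}(t)\|\le M\sigma^i$ for all $t$ and all $i\ge0$. It has bandwidth $\sigma$, written $f\in\mathcal B_\sigma$, if this holds for some $M$.*

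We use three classical facts. For the first two see Boas (1954) and Levin (1996), and for the third see Dupuis and Ellis (1997).

- **(F1)** By Bernstein's inequality, $\mathcal B_\sigma(M)$ consists of the entire functions of exponential type at most $\sigma$ that are real and bounded by $M$ on $\mathbb R$. It is compact for locally uniform convergence. Bandwidths add under multiplication.
- **(F2)** By the Cartwright–Levinson theorem, a nonzero $f\in\mathcal B_\sigma$ has at most $(\sigma/\pi+o(1))L$ zeros in $[-L,0]$ as $L\to\infty$. In particular, if $\sigma<\pi$, it cannot vanish at all sufficiently negative integers.
- **(F3)** Relative entropy $D(\cdot\|\cdot)$ obeys the chain rule, does not increase under measurable maps, and is jointly lower semicontinuous under weak convergence.

## 2. PROBLEM STATEMENT

Consider the plant

$$x_{t+1}=\big(A(t)+\Delta_t\big)x_t+Bu_t+d_t,\qquad t=0,1,\dots \tag{1}$$

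Here $x_t\in\mathbb R^n$ is measured, $u_t\in\mathbb R^m$ is the input, and $B\ne0$ is known. The matrix $A(t)$, the disturbance $d_t$ and the remainder $\Delta_t$ are unknown. The remainder need not be smooth. Put

$$G_0(t)=B,\qquad G_j(t)=A(t-1)\cdots A(t-j)B .$$

***Assumption 1.*** $A\in\mathcal B_\sigma(M)$.

***Assumption 2.*** *For some integer $\nu\ge1$ and some $\alpha>0$,*

$$\sum_{j=0}^{\nu-1}G_j(t)G_j^T(t)\ge\alpha I\qquad\text{for all }t\in\mathbb Z. \tag{2}$$

A *controller* computes $u_t$ as a Borel function of $x_0,\dots,x_t$ and of its own random numbers.

***Assumption 3.*** *The quantities $A$, $\Delta$, $d$ and $x_0$ do not depend on the random numbers of the controller.*

Let $\mathcal P=\mathcal P(\sigma,M,\nu,\alpha)$ be the set of all $A$ that satisfy Assumptions 1 and 2. It is compact and invariant under integer shifts. Only nonempty classes are considered.

**Definition 2.** *The class $\mathcal P$ is stabilizable if one controller ensures $x_t\to0$ almost surely for every $A\in\mathcal P$ and every $x_0$, when $\Delta=0$ and $d=0$.*

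We seek (**Goal 1**) the exact set of bandwidths for which $\mathcal P$ is stabilizable for all $M,\nu,\alpha$, and (**Goal 2**) a control law for these bandwidths that converges exponentially and is robust to $d$ and to small $\Delta$.

## 3. MAIN RESULT

*3.1 Identifiability in closed loop*

The following proposition takes the place of an excitation assumption. It concerns a trajectory with an infinite past, normalized by arbitrary positive factors.

**Proposition 1.** *Let $\sigma<\pi/n$. Let $A\in\mathcal P$ and $(\omega_t,w_t,\rho_t)_{t\in\mathbb Z}$ be random, with $\rho_t>0$ and*

$$\rho_t\omega_{t+1}=A(t)\omega_t+Bw_t. \tag{3}$$

*Suppose that, for every $t$, the conditional law of $w_t$ given $A$ and $(\omega_s)_{s\le t}$ has a density. Then almost surely the only $\mathbb R^n$-valued $\delta\in\mathcal B_\sigma$ with $\delta^T(t)\omega_t=0$ for all sufficiently negative integers $t$ is $\delta=0$.*

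*The proof is given in Appendix A.*

*3.2 Control law with resetting*

The law combines familiar ingredients: normalization and resetting, as in Glushchenko and Lastochkin (2021); control of a model consistent with the data, as in Ho et al. (2021); and random probing, as in Chen and Guo (1991).

Its parameters are $\eta\in(0,1)$, an integer $K\ge1/\eta$ and a probing level $\gamma\in\{0,\eta\}$. All its variables, including its clock, are reset every $T=K\nu$ steps, so it is enough to describe the cycle $0\le t<T$. If $x_0=0$, the input is zero for the whole cycle.

By compactness there is a finite ordered set $\mathcal N\subset\mathcal P$ such that every $A\in\mathcal P$ is within $1/K$ of some member of $\mathcal N$ on $[0,T]$. Divide the cycle into blocks $I_k=\{k\nu,\dots,(k+1)\nu-1\}$, $0\le k<K$, and define the scales

$$r_0=\|x_0\|,\qquad r_k=\max\{\eta r_{k-1},\|x_{k\nu}\|\}. \tag{4}$$

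For $t\in I_k$, put $\omega_t=x_t/r_k$ and $y_t=(x_{t+1}-Bu_t)/r_k$. This gives the regression

$$y_t=A(t)\omega_t+\varepsilon_t,\qquad \varepsilon_t=\Delta_t\omega_t+d_t/r_k. \tag{5}$$

At the start of block $k$, select the first minimizer

$$\hat A_k\in\arg\min_{A'\in\mathcal N}\ \max_{0\le t<k\nu}\|y_t-A'(t)\omega_t\|, \tag{6}$$

where an empty maximum is zero. Let $(v_t)_{t\in I_k}$ be the input of least Euclidean norm that steers the model $(\hat A_k,B)$ from $\omega_{k\nu}$ at time $k\nu$ to zero at time $(k+1)\nu$. It exists by (2). Apply

$$u_t=r_k(v_t+\gamma\xi_t),\qquad t\in I_k, \tag{7}$$

where the $\xi_t$ are independent and uniform in the unit ball of $\mathbb R^m$.

Call block $k$ *mispredicted* if

$$\max_{t\in I_k}\big\|\big(\hat A_k(t)-A(t)\big)\omega_t\big\|\ge\eta,$$

and let $b$ be the number of such blocks. Call the cycle *quiet* if $x_0\ne0$ and

$$\|\Delta_t\|\le1/K,\qquad \|d_t\|\le\eta^K\|x_0\|/K\qquad(0\le t<T). \tag{8}$$

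**Proposition 2.** *Fix $\mathcal P$ and $\eta$, and let Assumption 3 hold. The following statements hold uniformly over all $A\in\mathcal P$ and all quiet cycles.*

1) *If $\sigma<\pi/n$ and $\gamma=\eta$, then for every $\Lambda>0$ and all sufficiently large $K$, $\ \mathbb P(b\ge K/2)\le e^{-\Lambda K}$.*

2) *If $\nu n\sigma/\pi<f<1$ and $\gamma=0$, then $b<fK$ for all sufficiently large $K$.*

*The proof is given in Appendix B.*

**Theorem 1.** *Let Assumptions 1–3 hold, and fix $\lambda\in(0,1)$ and $p\in[1,\infty)$.*

(a) *If $\sigma<\pi/n$, there are $\eta$, $K$ and $C$, depending only on $\mathcal P,B,\lambda,p$, such that the law (4)–(7) with $\gamma=\eta$ ensures*

$$\big(\mathbb E\|x_t\|^p\big)^{1/p}\le C\Big(\lambda^t\|x_0\|+\sum_{s=0}^{t-1}\lambda^{t-1-s}\|d_s\|\Big) \tag{9}$$

*for all $t$, all $A\in\mathcal P$, all $x_0$ and $d$, and all $\Delta$ with $\sup_t\|\Delta_t\|\le1/K$.*

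(b) *If $\sigma<\pi/(\nu n)$, the same holds with $\gamma=0$. The law is then deterministic, and (9) bounds $\|x_t\|$ itself.*

*The proof is given in Appendix C.*

The probing signal is proportional to the scale (4), so it dies out together with the state.

*3.3 The limit of feedback*

**Theorem 2.** *Let $R>0$ and $x_0\ne0$. There is a random matrix function $\tilde A\in\mathcal B_{\pi/n}(R)$, whose law depends only on $n$, $R$ and $x_0$, with the following property. Take any $B$, any fixed sequences $A^0(t)$, $\Delta_t$, $d_t$, and any controller. Then the plant (1) with $A=A^0+\tilde A$ satisfies*

$$\liminf_{t\to\infty}\|x_t\|^{1/t}\ge\frac{R}{64n}\qquad\text{almost surely}. \tag{10}$$

*The proof is given in Appendix D.*

The controller in Theorem 2 may know $A^0$ and the law of $\tilde A$, actuate every coordinate and use inputs of any size. Together, the two theorems achieve both **Goals**.

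**Corollary 1.** *For every $n$ and every $B\ne0$, the classes $\mathcal P(\sigma,M,\nu,\alpha)$ are stabilizable for all $M,\nu,\alpha$ if and only if*

$$\sigma<\pi/n.$$

*If $B$ has rank $n$, the same criterion holds for deterministic controllers.*

In the absence of disturbances, the bounds that define the class need not be known.

**Corollary 2.** *Let $\Delta=0$ and $d=0$. There is one randomized controller, depending only on $B$, that ensures $\|x_t\|=O(2^{-t})$ almost surely whenever Assumptions 1–3 hold with some $\sigma<\pi/n$ and some $M,\nu,\alpha$.*

*Both corollaries are proved in Appendix E.*

**Remark 1.** *Theorem 1 also covers an unknown input matrix $B(t)\in\mathcal B_\sigma$, if the pair is uniformly controllable and $\sigma<\pi/(n+m)$. Take $(x_t,u_t)$ as the state and $u_{t+1}$ as the input. The new input matrix is known, and (2) holds with horizon $\nu+1$.*

**Remark 2.** *In the same way, Theorem 1 gives output feedback for*

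$$z_{t+1}=\sum_{i=0}^{n_a-1}a_i(t)z_{t-i}+\sum_{i=0}^{n_b-1}b_i(t)u_{t-i}+d_t .$$

*Take the regressor as the state. If this realization satisfies (2), any bandwidth below $\pi/(n_a+n_b)$ is admissible. No minimum-phase condition and no knowledge of the sign of $b_0$ are needed.*

## 4. EXAMPLES

The examples are analytical. First take the parameter functions from the experiment of Glushchenko and Lastochkin (2021), multiply them by an arbitrary $c\ge1$, and use them in the plant

$$z_{t+1}=c(2+\sin t)\,z_t+c(3+\cos 0.5t)\,z_{t-1}+u_t+d_t .$$

With $x_t=(z_t,z_{t-1})$, the matrix $[G_0\ G_1]$ has determinant one and squared Frobenius norm at most $2+9c^2$. So the plant belongs to $\mathcal P\big(1,6c,2,(2+9c^2)^{-1}\big)$. Since $1<\pi/2$, Theorem 1(a) applies for every $c$, although the first coefficient changes by up to about $0.96c$ in one step. The controller is not told that the coefficients are sinusoidal.

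Next take $n=2$ and $B=I$. For $\sigma=1.57$, a deterministic law stabilizes the class with $M=10^6$. For $\sigma=\pi/2$, no controller stabilizes the class with $M=256$. The first class admits increments thousands of times larger than the second. Thus the rate of change does not decide stabilizability.

## 5. CONCLUSION

For uniformly controllable discrete-time plants with a measured state and a known input matrix, randomized feedback overcomes band-limited parameter variations of arbitrary size exactly when the bandwidth is below $\pi/n$. The transition is abrupt. Below it every decay rate is attainable, while at it the state can be forced to grow at a rate proportional to the uncertainty.

Several questions remain. The proof gives no estimate of $K$ or $C$, so the transients may be very large and the margin for $\Delta$ very small. For deterministic controllers with $\nu\ge2$, the range $\pi/(\nu n)\le\sigma<\pi/n$ is not decided here. Finally, Theorem 2 perturbs all entries of $A$, so the bounds in Remarks 1 and 2 are only shown to be sufficient.

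## Appendix A. Proof of Proposition 1

*Step 1. The unidentified directions.* This step applies to any sequence $\omega$. Let $\mathcal K$ be the vector space of all $\delta\in\mathcal B_\sigma$ with $\delta^T(s)\omega_s=0$ for all sufficiently negative integers $s$. For real $t$, let

$$V_t=\{\delta(t):\delta\in\mathcal K\},$$

and let $\Pi_t$ be the orthogonal projector onto $V_t$.

For every $t$ and every integer $s_0$, the matrix $\Pi_t$ is a Borel function of $(\omega_s)_{s\le s_0}$. To see this, let $\mathcal K_l$ consist of the $\delta\in\mathcal B_\sigma(1)$ with $\delta^T(s)\omega_s=0$ for all integers $s\le-l$. By (F1), the support function of the compact convex set $\{\delta(t):\delta\in\mathcal K_l\}$ is upper semicontinuous in $(\omega_s)_{s\le-l}$. Hence this set and the projector onto its span are Borel functions of $(\omega_s)_{s\le-l}$. These projectors equal $\Pi_t$ for all large $l$.

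Suppose that $\mathcal K\ne\{0\}$, and put $q=\max_t\dim V_t\ge1$. Choose $\delta_1,\dots,\delta_q\in\mathcal K$ that are linearly independent at some point. Their exterior product

$$W=\delta_1\wedge\dots\wedge\delta_q$$

is a nonzero function of bandwidth $q\sigma$. Wherever $W(t)\ne0$, the vectors $\delta_i(t)$ span $V_t$. So there is $t_0$ such that, for integer $t\le t_0$,

$$W(t)\ne0\ \Longrightarrow\ \Pi_t\omega_t=0. \tag{A1}$$

*Step 2. The delay with which the input reaches these directions.* Still assuming $\mathcal K\neq\{0\}$, let $j$ be the least index such that $\delta^TG_j\not\equiv0$ for some $\delta\in\mathcal K$. It exists, since otherwise (2) would make every $\delta\in\mathcal K$ vanish on $\mathbb Z$, contrary to (F2). Equivalently, $j$ is the least index with $\Pi_tG_j(t)\neq0$ for some rational $t$. So $j$ is a Borel function of $A$ and $(\omega_s)_{s\le s_0}$, for every $s_0$.

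We claim that

$$q+j\le n. \tag{A2}$$

Let $\mathcal R_i$ be the span of the columns of $G_0,\dots,G_i$ over the field of meromorphic functions, with $\mathcal R_{-1}=\{0\}$. Since $G_{i+1}(t)=A(t-1)G_i(t-1)$, the equality $\mathcal R_i=\mathcal R_{i-1}$ implies $\mathcal R_{i+1}=\mathcal R_i$.

Now $\mathcal K$ annihilates $\mathcal R_{j-1}$ but not $\mathcal R_j$. So the chain is strictly increasing up to $\mathcal R_j$, and $\dim\mathcal R_{j-1}\ge j$. The functions $\delta_1,\dots,\delta_q$ are independent over the same field and annihilate $\mathcal R_{j-1}$. This proves (A2).

*Step 3. A fresh input is generic.* We claim that, almost surely on $\{\mathcal K\ne\{0\}\}$, for every integer $t$,

$$\Pi_t\omega_t=0\ \Longrightarrow\ \Pi_tG_j(t)=0. \tag{A3}$$

Fix $t$ and a possible value of $j$, and put $s=t-j-1$. Iterate (3) from $s$ to $t$. The inputs after $w_s$ enter through the matrices $G_i(t)$ with $i<j$, which $\Pi_t$ annihilates. Therefore

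$$\rho_s\cdots\rho_{t-1}\,\Pi_t\omega_t=\Pi_tA(t-1)\cdots A(s)\,\omega_s+\Pi_tG_j(t)\,w_s .$$

Condition on $A$ and $(\omega_i)_{i\le s}$. By Steps 1 and 2, this fixes $j$ and everything on the right except $w_s$. If $\Pi_tG_j(t)\ne0$, the right side vanishes only when $w_s$ lies in a proper affine subspace. This has conditional probability zero. A countable union over $t$ and $j$ gives (A3).

*Step 4. Counting zeros.* Take a realization with $\mathcal K\ne\{0\}$ for which (A3) holds. For a column $g$ of $G_j$, form the contraction of $W$ with $g$:

$$F=\sum_{i=1}^q(-1)^{i-1}\,(g^T\delta_i)\bigwedge_{l\ne i}\delta_l .$$

It vanishes at $t$ exactly when $W(t)=0$ or $g(t)$ is orthogonal to all $\delta_i(t)$. By (A1) and (A3), it therefore vanishes at every integer $t\le t_0$. By (F1) and (A2), it has bandwidth

$$(q+j)\sigma\le n\sigma<\pi .$$

Hence $F\equiv0$ by (F2).

It follows that $g(t)\perp V_t$ on the dense set where $W(t)\ne0$. By continuity, $\delta^Tg\equiv0$ for every $\delta\in\mathcal K$. This holds for every column of $G_j$, which contradicts the choice of $j$. Thus $\mathcal K=\{0\}$ almost surely. ∎

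## Appendix B. Proof of Proposition 2

*Step 1. Elementary bounds.* Let $\|\Delta_t\|\le1$ and $\bar d=\max_{0\le t<T}\|d_t\|$. Since $\|\omega_{k\nu}\|\le1$, condition (2) gives $\|v_t\|\le M^\nu/\sqrt\alpha$. So there is $c_1\ge1$, depending only on $M,\nu,\alpha,B$, such that

$$\|x_t\|\le c_1(r_k+\bar d),\qquad k\nu\le t\le(k+1)\nu. \tag{B1}$$

In a quiet cycle, $r_k\ge\eta^k\|x_0\|$ implies $\bar d/r_k\le1/K$. Hence

$$\|\omega_t\|\le2c_1,\qquad \eta\le r_{k+1}/r_k\le2c_1,\qquad \|\varepsilon_t\|\le3c_1/K. \tag{B2}$$

A member of $\mathcal N$ within $1/K$ of $A$ has residuals at most $5c_1/K$ in (6). The minimizer does at least as well, so

$$\big\|\big(\hat A_k(t)-A(t)\big)\omega_t\big\|\le8c_1/K,\qquad 0\le t<k\nu. \tag{B3}$$

Put $\rho_t=r_{k+1}/r_k$ if $t$ is the last instant of $I_k$, and $\rho_t=1$ otherwise. Then

$$\rho_t\omega_{t+1}=A(t)\omega_t+B(v_t+\gamma\xi_t)+\varepsilon_t,\qquad 0\le t<T-1. \tag{B4}$$

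*Step 2. A limiting trajectory.* We use the weak convergence method of Dupuis and Ellis (1997). Suppose that one of the two statements fails for infinitely many $K$, and take a violating plant and quiet cycle for each such $K$.

In case 1), replace the law of the probing sequence by its conditional law $Q_K$ given $\{b\ge K/2\}$. With $U$ the uniform law on the unit ball,

$$D\big(Q_K\,\|\,U^{\otimes T}\big)=-\ln\mathbb P(b\ge K/2)\le\Lambda K. \tag{B5}$$

In both cases, extend the sequences outside the cycle by $\omega_t=0$, $v_t=0$, $\rho_t=1$ and independent uniform $\xi_t$. Choose $k$ uniformly from $\{0,\dots,K-1\}$, independently of everything else, and move the time origin to $k\nu$. This gives the random element

$$\Big(A(k\nu+\cdot),\ \hat A_k(k\nu+\cdot),\ (\omega_{k\nu+t},v_{k\nu+t},\xi_{k\nu+t},\rho_{k\nu+t})_{t\in\mathbb Z}\Big).$$

By (F1) and Step 1, it lies in a compact metrizable product space that does not depend on $K$. Along a subsequence its law converges weakly. Denote the limit by $(A,\hat A,\omega,v,\xi,\rho)$.

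For fixed $t$, the probability that $0\le k\nu+t<T-1$ tends to one. So (B2)–(B4) give, almost surely,

$$\rho_t\omega_{t+1}=A(t)\omega_t+B(v_t+\gamma\xi_t),\qquad \rho_t\ge\eta\qquad(t\in\mathbb Z), \tag{B6}$$

$$\big(\hat A(t)-A(t)\big)\omega_t=0\qquad(t<0). \tag{B7}$$

Misprediction is a closed condition. By the portmanteau theorem,

$$\mathbb P\Big(\max_{0\le t<\nu}\big\|\big(\hat A(t)-A(t)\big)\omega_t\big\|\ge\eta\Big)\ge\begin{cases}1/2&\text{in case 1)},\\ f&\text{in case 2)}.\end{cases} \tag{B8}$$

*Step 3. Case 1).* Fix $t$, and write $Z_t=(A,(\omega_s)_{s\le t},v_t)$ in the shifted variables. Before passage to the limit, $Z_t$ is a function of $k$ and of the probing values that precede time $k\nu+t$. Here Assumption 3 is used.

By the chain rule, the left side of (B5) equals $\sum_s\kappa_s$, where $\kappa_s\ge0$ is the mean relative entropy, with respect to $U$, of the conditional law of $\xi_s$ given its predecessors. Set $\kappa_s=0$ outside the cycle. By (F3),

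$$D\big(\mathrm{law}(Z_t,\xi_t)\,\big\|\,\mathrm{law}(Z_t)\otimes U\big)\le\frac1K\sum_{k=0}^{K-1}\kappa_{k\nu+t}\le\Lambda .$$

By lower semicontinuity, this bound holds in the limit as well. So the limiting $\xi_t$ has a conditional density given $Z_t$. Consequently $w_t=v_t+\eta\xi_t$ has a conditional density given $A$ and $(\omega_s)_{s\le t}$.

Proposition 1 now applies to (B6). Together with (B7), it shows that every row of $\hat A-A$ vanishes almost surely. This contradicts (B8).

*Step 4. Case 2).* Replacing $k$ by $k+1$ changes the law of the shifted sequence $\omega$ by at most $1/K$ in total variation. So the limiting law of $\omega$ is invariant under the shift by $\nu$. The same is then true of the random set

$$S=\{t\in\mathbb Z:\Pi_t\omega_t\ne0\},$$

where $\Pi_t$ is defined in Step 1 of Appendix A.

By (B7), the rows of $\hat A-A$ belong to $\mathcal K$. Thus the event in (B8) implies that $S$ meets $[0,\nu)$. For every integer $L\ge1$,

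$$f\le\mathbb E\,\big|S\cap[0,\nu)\big|=\frac1L\,\mathbb E\,\big|S\cap[-L\nu,0)\big|. \tag{B9}$$

If $\mathcal K=\{0\}$, then $S$ is empty. Otherwise (A1) shows that all sufficiently negative elements of $S$ are zeros of the nonzero function $W\in\mathcal B_{n\sigma}$. By (F2) and the reverse Fatou lemma, the upper limit of the right side of (B9) is at most $\nu n\sigma/\pi<f$. This is a contradiction. ∎

## Appendix C. Proof of Theorem 1

Consider a block of a quiet cycle that is not mispredicted. On this block,

$$\frac{x_{t+1}}{r_k}=\hat A_k(t)\frac{x_t}{r_k}+Bv_t+e_t,\qquad \|e_t\|\le(1+\|B\|+3c_1)\,\eta,$$

by (B2) and $K\ge1/\eta$. Without the terms $e_t$, the state at the end of the block would be zero. Hence there is $c_2\ge2c_1$, independent of $\eta$ and $K$, such that $r_{k+1}\le c_2\eta r_k$. On every block, (B2) gives $r_{k+1}\le c_2r_k$. Therefore

$$\|x_T\|\le r_K\le c_2^K\,\eta^{K-b}\,\|x_0\|. \tag{C1}$$

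For part (a), choose $\eta$ and $\Lambda$ so that

$$c_2\eta^{1/2}\le\lambda^\nu/2,\qquad c_2e^{-\Lambda/p}\le\lambda^\nu/2,$$

and then choose $K$ by statement 1) of Proposition 2. In a quiet cycle, (C1) gives

$$\big(\mathbb E\|x_T\|^p\big)^{1/p}\le c_2^K\big(\eta^{K/2}+e^{-\Lambda K/p}\big)\|x_0\|\le\lambda^T\|x_0\| .$$

For part (b), fix $f\in(\nu n\sigma/\pi,1)$ and choose $\eta$ with $c_2\eta^{1-f}\le\lambda^\nu$. Statement 2) and (C1) then give $\|x_T\|\le\lambda^T\|x_0\|$ in a quiet cycle, for large $K$.

In any cycle, iteration of (B1) and causality give

$$\|x_t\|\le(2c_1)^K\Big(\|x_0\|+\max_{0\le s<t}\|d_s\|\Big),\qquad 0\le t\le T. \tag{C2}$$

This includes the case $x_0=0$, in which the input is zero. If the cycle is not quiet, then $\|x_0\|\le K\eta^{-K}\bar d$, so $\|x_T\|\le c_3\bar d$ with $c_3=(2c_1)^K(1+K\eta^{-K})$. Thus in every case

$$\big(\mathbb E\|x_T\|^p\big)^{1/p}\le\lambda^T\|x_0\|+c_3\bar d .$$

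Since $\mathcal P$ is shift invariant, this inequality applies to each cycle conditionally on its past. Put $X_i=(\mathbb E\|x_{iT}\|^p)^{1/p}$. Minkowski's inequality gives

$$X_{i+1}\le\lambda^TX_i+c_3\max_{iT\le s<(i+1)T}\|d_s\| .$$

Iterating this recursion and using (C2) within the last cycle proves (9). ∎

## Appendix D. Proof of Theorem 2

*Step 1. The perturbation.* The function

$$h(s)=\frac{\sin\pi s}{\pi s(1-s)}$$

has bandwidth $\pi$. It equals one at $s=0,1$ and vanishes at all other integers. For $s\in[0,1]$, a telescoping sum and the inequality $\sin\pi s\le4s(1-s)$ give

$$\sum_{i\in\mathbb Z}|h(s-i)|=2h(s)\le8/\pi<3. \tag{D1}$$

The sum is periodic, so the bound holds for all real $s$.

Take an orthonormal basis $e_0,\dots,e_{n-1}$ with $e_0=x_0/\|x_0\|$, and extend it periodically by $e_{s+n}=e_s$. Let $\zeta_0,\zeta_1,\dots$ be independent standard Gaussian vectors in $\mathbb R^n$, each conditioned on $\|\zeta_s\|^2\le2n$. By Markov's inequality, each conditioning event has probability at least $1/2$. Define

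$$\tilde A(t)=\mu\sum_{s\ge0}h\Big(\frac{t-s}{n}\Big)\zeta_se_s^T,\qquad \mu=\frac{R}{4n}.$$

By (D1), every partial sum maps each basis vector to a vector of norm at most $(8/\pi)\mu\sqrt{2n}$. Its norm is therefore at most $(8\sqrt2/\pi)\mu n<R$. By (F1), the partial sums and their limit belong to $\mathcal B_{\pi/n}(R)$.

*Step 2. Gaussian innovations.* Fix $N\ge1$. Condition on the random numbers of the controller and on all $\zeta_s$ with $s>N$. In Steps 2 and 3, let $\Xi=[\zeta_0,\dots,\zeta_N]$ be a standard Gaussian matrix, without truncation. Then (1) takes the form

$$x_{t+1}=m_t+\mu\,\Xi\,z_t(x_t),\qquad z_t(x)=\Big(h\Big(\frac{t-s}n\Big)e_s^Tx\Big)_{s=0}^{N},$$

where $m_t$ is a function of $x_0,\dots,x_t$. The maps $z_t$ are linear, and (D1) gives $\|z_t(x)\|\le3\|x\|$.

Let $\mathcal F_t$ be generated by $x_0,\dots,x_t$. Let $L_t$ be the span of the vectors $z_s(x_s)$ with $s<t$, and put

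$$g_t=\operatorname{dist}\big(z_t(x_t),L_t\big).$$

Each $z_s(x_s)$ is determined before its product with $\Xi$ is observed. By induction on $t$, conditionally on $\mathcal F_t$ the matrix $\Xi$ is known on $L_t$ and is standard Gaussian on $L_t^\perp$. Hence, given $\mathcal F_t$, the state $x_{t+1}$ is Gaussian with covariance $\mu^2g_t^2I$. The input $u_t$ affects only its mean.

*Step 3. The determinant.* For $0\le t\le N$, define

$$H_t=\det\big[z_0(x_0),\dots,z_t(x_t),\,z_{t+1}(e_{t+1}),\dots,z_N(e_N)\big].$$

The vector $z_t(e_t)$ has a one in position $t$, a one in position $t-n$ if $t\ge n$, and zeros elsewhere. So the matrix that defines $H_0$ is triangular, and $H_0=\|x_0\|$. At the other end, Gram–Schmidt orthogonalization gives

$$|H_N|=g_0g_1\cdots g_N. \tag{D2}$$

Let $t<N$ and suppose that $H_t\ne0$, so that $g_t>0$. By linearity in column $t+1$, we have $H_{t+1}=a^Tx_{t+1}$, where $a$ is $\mathcal F_t$-measurable and $a^Te_{t+1}=H_t$. In particular $\|a\|\ge|H_t|$. So, given $\mathcal F_t$, the variable $H_{t+1}$ is Gaussian with standard deviation at least $\mu g_t|H_t|$. By induction, all $H_t$ are nonzero almost surely.

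A Gaussian variable $X$ with standard deviation $\varsigma$ and any mean has density at most $1/(2\varsigma)$. Therefore

$$\mathbb E|X|^{-1/2}\le\frac1{2\varsigma}\int_{-\varsigma}^{\varsigma}|x|^{-1/2}dx=2\varsigma^{-1/2}.$$

It follows that the variables

$$Y_t=|H_t|^{-1/2}\prod_{s<t}(\mu g_s)^{1/2}$$

satisfy $\mathbb E(Y_{t+1}\mid\mathcal F_t)\le2Y_t$. By (D2), $Y_N=\mu^{N/2}g_N^{-1/2}$. Since $g_N\le3\|x_N\|$,

$$\mathbb E\|x_N\|^{-1/2}\le\sqrt3\,\Big(\frac{2}{\sqrt\mu}\Big)^N\|x_0\|^{-1/2}. \tag{D3}$$

*Step 4. Return to bounded parameters.* The truncated law of $\zeta_0,\dots,\zeta_N$ has density at most $2^{N+1}$ with respect to the Gaussian law. The bound (D3) does not depend on the variables fixed in Step 2. So, under the law of Step 1 and for every $N$,

$$\mathbb E\|x_N\|^{-1/2}\le2\sqrt3\,\Big(\frac{16}{\mu}\Big)^{N/2}\|x_0\|^{-1/2}.$$

For $0<\beta<\mu/16$, Markov's inequality shows that $\sum_N\mathbb P(\|x_N\|\le\beta^N)<\infty$. The Borel–Cantelli lemma gives (10), since $\mu/16=R/(64n)$. ∎

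## Appendix E. Proofs of the corollaries

*Corollary 1.* If $\sigma<\pi/n$, then (9) with $d=0$ gives $\mathbb E\sum_t\|x_t\|<\infty$. So $x_t\to0$ almost surely. If $B$ has rank $n$, condition (2) holds with $\nu=1$ for every $A$, and Theorem 1(b) supplies a deterministic law.

Let $\sigma\ge\pi/n$. Since $B\ne0$, there is a constant matrix $J$ such that $(J,B)$ is controllable. Take $R=128n$ and $A=cJ+\tilde A$ with $\tilde A\in\mathcal B_{\pi/n}(R)$. As $c\to\infty$, we have $c^{-j}G_j(t)\to J^jB$, uniformly in $t$ and $\tilde A$. For a sufficiently large fixed $c\ge1$, it follows that

$$\sum_{j<n}G_jG_j^T\ge\sum_{j<n}c^{-2j}G_jG_j^T\ge\frac12\sum_{j<n}J^jB(J^jB)^T>0 .$$

So all these plants lie in one class $\mathcal P(\sigma,c\|J\|+R,n,\alpha)$. By Theorem 2 and Fubini's theorem, for every controller this class contains a fixed plant with $\liminf\|x_t\|^{1/t}\ge2$ almost surely. The class is not stabilizable. ∎

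*Corollary 2.* Put $\mathcal P_i=\mathcal P\big((1-2^{-i})\pi/n,\,i,\,i,\,1/i\big)$, omitting empty classes. Every admissible $A$ belongs to $\mathcal P_i$ for all large $i$. For each $i$, take the law of Theorem 1(a) with $p=1$ and $\lambda=1/4$, and let $C_i$ be its constant.

Run these laws in turn, with fresh random numbers. Law $i$ starts at a time $t_i$ and is abandoned as soon as

$$\|x_t\|>4C_i\,2^{-(t-t_i)}\|x_{t_i}\| .$$

If $A\in\mathcal P_i$, then (9) and Markov's inequality bound the conditional probability of abandoning law $i$ by $\frac14\sum_{s\ge0}2^{-s}=\frac12$. Hence almost surely some law is never abandoned, and $\|x_t\|=O(2^{-t})$. ∎
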